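# Minimax rates for the whole eigenvalue sequence in functional/longitudinal principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of all the eigenvalues of a covariance function from $n$ curves, each observed with noise at $m\ge2$ independent uniform times. The errors are sub-Gaussian and the process is Hölder of order $\alpha\ge1$ in sub-Gaussian norm. No spacing of the eigenvalues is assumed. We show that the minimax rate in $\ell^1$ is
$$n^{-1/2}+\frac{(nm^2)^{-2\alpha/(4\alpha+3)}}{\log n}.$$
The case $\alpha=1$ covers Gaussian processes whose mean and covariance have bounded second derivatives. There the sparse rate is $n^{-2/7}/\log n$, and the root-$n$ rate is attainable if and only if $m\gtrsim n^{3/8}(\log n)^{-7/4}$. This is far beyond the order $n^{1/4}$ that suffices for the covariance function in $L^2$. The lower bound rests on an exact identity for integrals over the orthogonal group. The upper bound is attained by a jackknifed count of eigenvalues.

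*Key words and phrases:* eigenvalues, functional data analysis, jackknife, minimax lower bound, phase transition, principal components.

## 1. Introduction

The eigenvalues $\omega_1\ge\omega_2\ge\cdots$ of a covariance function describe how the variance of a random curve is divided among its principal components. Scree plots and variance-explained rules use the entire sequence. In longitudinal studies it must be estimated from $m$ noisy readings on each of $n$ curves, usually by smoothing the covariance and decomposing the result; see Yao, Müller and Wang (2005).

The theory for a fixed index is favorable. Hall, Müller and Wang (2006) found that an isolated eigenvalue can be estimated at the root-$n$ rate even when $m$ is bounded. Li and Hsing (2010) obtained the almost sure rate $(\log n/n)^{1/2}$ for finitely many eigenvalues, assuming that the covariance has bounded second derivatives. In their work and in Zhang and Wang (2016), the mean and covariance also reach the parametric rate, up to logarithms, once $m$ is of order $n^{1/4}$. Li and Hsing (2010, Section 3.3) pointed out that rates for an unbounded number of components were missing.

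Diverging indices have since been studied under lower bounds on the eigenvalue spacings. Zhou, Wei and Yao (2025) gave error bounds for eigenfunctions and limit laws for eigenvalues. Yan and Yao (2026) obtained minimax rates for eigenfunctions and principal subspaces. Holzmann and Wilk (2026) and Bourarach et al. (2026) treated eigenelements of curves observed on a common grid. To our knowledge, the minimax rate for the whole sequence has not been determined.

For completely observed random vectors, El Karoui (2008), Kong and Valiant (2017) and Koltchinskii (2024) showed that a spectrum can be estimated by methods that correct the sample eigenvalues. Logarithmic gains from polynomial approximation, and lower bounds from moment matching, go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Han, Jiao and Weissman (2018) developed them for sorted vectors. We borrow both ideas. Here, however, the eigenvectors are unknown, the curves are incompletely observed, and the noise level grows with the frequency.

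This paper determines the minimax rate for $\sum_j|\widehat\omega_j-\omega_j|$, including its logarithmic factor, for all $m$. We assume a uniform design and sub-Gaussian tails. The lower bound holds for Gaussian processes that satisfy the distributional assumptions of Li and Hsing (2010). It shows that their fixed-index rate cannot be extended to the whole sequence by any method, even at the sampling frequency $n^{1/4}$.

Section 2 describes the model and the estimator. Section 3 states and discusses the rates, and Section 4 contains the proofs.

## 2. Model and methodology

Let $X$ be a measurable process on $[0,1]$ with mean $\mu$ and covariance $R$. We also write $R$ for the integral operator, and $\omega=(\omega_j)$ for its decreasing sequence of eigenvalues. The data are the pairs $(T_{ij},Y_{ij})$, where
$$Y_{ij}=X_i(T_{ij})+U_{ij},\qquad i\le n,\ j\le m.$$
The $X_i$ are independent copies of $X$. The $T_{ij}$ are i.i.d. uniform, and the $U_{ij}$ are i.i.d. with mean zero and variance $\sigma^2$. The three families are independent.

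For operators, $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms. For functions $\|\cdot\|$ is the $L^2$ norm, and for sequences $\|\cdot\|_1$ is the $\ell^1$ norm. Let $\mathcal N_A(x)$ be the number of eigenvalues of a self-adjoint $A$ that exceed $x$. We estimate this counting function and then invert it.

Fix $\alpha\ge1$ and let $p$ be the largest integer strictly below $\alpha$. If $m>n^{3/(8\alpha)}$, the estimator keeps only $\lfloor n^{3/(8\alpha)}\rfloor$ readings per curve, and $m$ is redefined accordingly. Put
$$N=nm^2,\qquad \ell=\log n,\qquad K_*=N^{1/(4\alpha+3)},\qquad \nu_B=(B/N)^{1/2}.$$
Then $\nu_{K_*}=K_*^{-2\alpha-1}$, and $m\le n^{3/(8\alpha)}$ implies
$$m\le K_*^{3/2},\qquad n^{1/(4\alpha+3)}\le K_*\le n^{1/4}.\tag{2.1}$$

The letters $B,B'$ denote powers of two. Let $J$, $B_0$ and $K$ be the smallest powers of two not less than $m^{1/2}$, $K_*$ and $K_*\ell^{1/(2\alpha)}$, respectively. Let $P_B$ be the projection onto piecewise polynomials of degree at most $p$ on $B$ equal cells, and let $\pi_B(s,t)$ be its kernel. Set $Q_1=P_1$ and $Q_B=P_B-P_{B/2}$.

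With $m_1=\lfloor m/2\rfloor$, define
$$\widehat X_i=\frac1{m_1}\sum_{j\le m_1}Y_{ij}\,\pi_K(T_{ij},\cdot),$$
and define $\widehat X_i'$ in the same way from the next $m_1$ readings. For $i\le n/2$ let
$$\zeta_i=\frac{\widehat X_{2i-1}-\widehat X_{2i}}{\sqrt2},\qquad \zeta_i'=\frac{\widehat X'_{2i-1}-\widehat X'_{2i}}{\sqrt2},\qquad W_i=\frac{\zeta_i\otimes\zeta_i'+\zeta_i'\otimes\zeta_i}2.$$
The $W_i$ are i.i.d. with mean $R_K=P_KRP_K$. Let $\widehat R$ be their average. With $x^*=\ell^{4\alpha+2}K_*^{-2\alpha-1}$ and $y_B=B^{-2\alpha-1}$, we set
$$\widehat{\mathcal N}(x)=\mathcal N_{\widehat R}(x)\quad(x\ge x^*),\qquad \widehat{\mathcal N}(x)=0\quad(0<x<y_K).$$

The remaining range is where the eigenvalues are comparable to the noise. Split it into the intervals $I_{B_0}=[y_{B_0},x^*)$ and $I_B=[y_B,y_{B/2})$ for $B_0<B\le K$. We work on the range of $\bar P=P_K-P_J$, whose dimension we call $\bar d$. Put $V_i=\bar PW_i\bar P$ and $\bar R=\bar PR\bar P$, and let $\bar V_k$ be the average of $V_1,\dots,V_k$. For $x\in I_B$ define
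$$\Gamma_B=\nu_B\Big\{P_B-P_J+\sum_{B<B'\le K}(B'/B)^{3/2}Q_{B'}\Big\},\qquad H_x(A)=\Gamma_B^{-1/2}(A-x)\Gamma_B^{-1/2}.$$
By Sylvester's law of inertia, $H_x(A)$ has exactly $\mathcal N_A(x)$ positive eigenvalues. The weights therefore damp the high-frequency noise without changing the count.

Next we smooth the count. Let $D=\lfloor\epsilon\ell\rfloor$, and set
$$\kappa_B=\sup I_B/\nu_B,\qquad \tau_B=c_0D(\kappa_B\vee1)^{1/2},$$
where $\epsilon$ and $c_0$ are small constants fixed in Lemma 4. Take an even Schwartz function $\chi$ with integral one whose Fourier transform $\widehat\chi$ is supported in $[-1,1]$. Define the entire function
$$\varphi_B(z)=\frac2\pi\int_0^{\tau_B}\frac{\sin(t\sqrt{2\kappa_B})}{t}\,\widehat\chi(t/\tau_B)\cos(t\sqrt z)\,dt.\tag{2.2}$$
Thus $y\mapsto\varphi_B(y^2)$ is the indicator of $|y|\le\sqrt{2\kappa_B}$ convolved with $\tau_B\chi(\tau_B\,\cdot)$.

We remove the bias by the generalized jackknife of Schucany, Gray and Owen (1971); see also Jiao and Han (2020), and Koltchinskii (2024) for its use with trace functionals. For $0\le s\le D$ let
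$$n_s=(D+s)\lfloor n/(4D)\rfloor,\qquad \gamma_s=\prod_{u\ne s}\frac{n_s}{n_s-n_u}.$$
For $x\in I_B$, let $\widehat{\mathcal N}(x)$ be
$$\bar d-\sum_{s=0}^D\gamma_s\operatorname{tr}\varphi_B\{H_x(\bar V_{n_s})+2\kappa_B\}\tag{2.3}$$
truncated to $[0,\bar d]$. Finally, $\widehat\omega_j$ is the Lebesgue measure of $\{x>0:\widehat{\mathcal N}(x)\ge j-1/2\}$.

## 3. Asymptotic theory

Write $\|\xi\|_{\rm sg}=\sup_{q\ge2}q^{-1/2}(\mathbb E|\xi|^q)^{1/q}$. Let $\mathcal P(\alpha,L)$ be the class of models that satisfy the following conditions.

**(A1)** $\|U_{ij}\|_{\rm sg}\le L$.

**(A2)** The map $t\mapsto X(t)$ is $p$ times differentiable in the norm $\|\cdot\|_{\rm sg}$. For all $s,t$ and $k\le p$,
$$\|X^{(k)}(t)\|_{\rm sg}\le L,\qquad \|X^{(p)}(s)-X^{(p)}(t)\|_{\rm sg}\le L|s-t|^{\alpha-p}.$$

A Gaussian process whose mean and covariance have bounded derivatives up to order two satisfies (A2) with $\alpha=1$, because
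$$\operatorname{var}\{X(s)-X(t)\}\le|s-t|^2\sup|\partial_s\partial_tR|.$$

Fix $0<\sigma\le L$. Let $\mathcal G\subset\mathcal P(\alpha,L)$ consist of the models in which $X$ is centered Gaussian, $U_{ij}\sim N(0,\sigma^2)$, and $R$ and its partial derivatives up to order two are bounded by $L$. Define
$$\rho_n=\frac{(nm^2)^{-2\alpha/(4\alpha+3)}}{\log n}.$$

### 3.1. Lower bounds

**Theorem 3.1.** *There is $c=c(\alpha,L,\sigma)>0$ such that the following hold for all large $n$, all $m\ge2$ and every estimator $\widetilde\omega$:*

(a) $\displaystyle\sup_{\mathcal G}\mathbb P\big\{\|\widetilde\omega-\omega\|_1\ge c(n^{-1/2}+\rho_n)\big\}\ge\frac14$;

(b) $\displaystyle\sup_{\mathcal G}\mathbb P\Big\{\sup_k\Big|\sum_{j\le k}(\widetilde\omega_j-\omega_j)\Big|\ge c\Big(n^{-1/2}+\frac{\rho_n}{\log n}\Big)\Big\}\ge\frac14$.

#### Discussion

1. Smoothness permits about $K_*$ eigenvalues of size $K_*^{-2\alpha-1}$, which is the noise level at frequency $K_*$. The proof moves them by a fraction $1/\log n$ of their size, on average, without a detectable change in the data. The two hypotheses behind the term $\rho_n$ share the mean, the error variance and the total variance.

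2. Singular values are 1-Lipschitz from the trace norm to $\ell^1$. Hence (a) also bounds the trace-norm error of every covariance estimator. This includes the truncated expansion suggested in Section 3.3 of Li and Hsing (2010), whatever the truncation point.

3. Our hypotheses have repeated eigenvalues. For fixed $n$, the law of the data is continuous in total variation in the finite covariance matrix used below. The bounds therefore persist if the nonzero eigenvalues are required to be distinct.

### 3.2. Attaining the rate

**Theorem 3.2.** *There are $\epsilon,c_0,C>0$, depending only on $\alpha$ and $L$ (for a fixed $\chi$), such that for all large $n$ and all $m\ge2$,*
$$\sup_{\mathcal P(\alpha,L)}\mathbb E\|\widehat\omega-\omega\|_1\le C(n^{-1/2}+\rho_n).$$

The two theorems give the sparse and dense cases at once.

**Corollary 3.3.** *Over either $\mathcal G$ or $\mathcal P(\alpha,L)$, the minimax $\ell^1$ risk has order $n^{-1/2}+\rho_n$. In particular:*

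(a) *For bounded $m$ it has order $n^{-2\alpha/(4\alpha+3)}/\log n$. For $\alpha=1$ this is $n^{-2/7}/\log n$.*

(b) *It is $O(n^{-1/2})$ if and only if $m\gtrsim n^{3/(8\alpha)}(\log n)^{-1-3/(4\alpha)}$. For $\alpha=1$ this reads $m\gtrsim n^{3/8}(\log n)^{-7/4}$.*

#### Discussion

1. Take $\alpha=1$ and the class $\mathcal G$. Theorem 2.2 of Yan and Yao (2026) gives the Hilbert–Schmidt error $\eta=n^{-1/2}+(nm^2)^{-1/3}$ for $R$. Keeping $k$ estimated eigenvalues then gives $\ell^1$ error $O_p(k^{1/2}\eta+k^{-2})$. The best choice of $k$ yields $n^{-2/5}+(nm^2)^{-4/15}$. Theorem 3.2 improves both exponents.

2. In the same class, at $m\asymp n^{1/4}$, the covariance is root-$n$ estimable in $L^2$, but the rate for its eigenvalue sequence is $n^{-3/7}/\log n$. By Theorem 3.1(b), the cumulative variances behave likewise. For them our upper and lower bounds differ by at most a factor $\log n$.

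3. By Lemma 3 and (4.7) below, the eigenvalues of $P_{B_0}\widehat RP_{B_0}$ already attain $n^{-1/2}+\rho_n\log n$. The construction (2.3) supplies the last logarithm.

4. Unequal counts $m_i$ are covered when they are all of order $m$. The upper bound needs only $m_i\ge m$, and the lower bound only $m_i\le m$. We do not treat an unknown design density, heavy tails or $\alpha<1$, and the tuning depends on $\alpha$ and $L$.

## 4. Proofs

Constants $C,c$ may change from line to line, $n$ is large, and $o(1)$ terms are uniform in $m$. We use the following standard facts.

- For symmetric matrices with ordered eigenvalues, Weyl's and Lidskii's inequalities bound the $\ell^\infty$ and $\ell^1$ distances of the spectra by $\|A-A'\|$ and $\|A-A'\|_1$. The eigenvalues of a compression interlace the original ones (Bhatia, 1997, Chapter III).
- In dimension $d$ there is a net of at most $9^d$ unit vectors on which $\|A\|\le2\max_u|u^\top Au|$ for all symmetric $A$. We combine it with Bernstein's inequality (Vershynin, 2018, Sections 2.8 and 4.4).
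- The Efron–Stein inequality bounds a variance by half the sum of the mean squared changes caused by resampling one input (Boucheron, Lugosi and Massart, 2013, Theorem 3.1).

### 4.1. Proof of Theorem 3.1

Let $k\ge2$ divide $d$, and let $\mathsf T_k(x)=\cos(k\arccos x)$ be the Chebyshev polynomial. For $|\theta|<1$ let $x_1(\theta)>\dots>x_k(\theta)$ be the solutions of $\mathsf T_k(x)=\theta$. Divide $\{1,\dots,d\}$ into $k$ groups of equal size. Let $\Lambda_\theta=\operatorname{diag}(\lambda_i)$ have the entry $x_j(\theta)$ on group $j$. For a symmetric matrix $S$ define
$$Z_\theta(S)=\int\exp\{\operatorname{tr}(\Lambda_\theta O^\top SO)\}\,dO,$$
where $dO$ is Haar probability measure on the orthogonal group.

The integration by parts in the next lemma is of Schwinger–Dyson type; compare Collins, Guionnet and Maurel-Segala (2009). Cyclic products over distinct indices also appear, in connection with free cumulants, in Maillard et al. (2019).

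**Lemma 1.** $\ |\partial_\theta\log Z_\theta(S)|\le(d^2/k)\,(e\|S\|/d)^k$.

*Proof.* Put $G=O^\top SO$. Let $\langle\cdot\rangle$ denote expectation under the probability measure proportional to $\exp\{\operatorname{tr}(\Lambda_\theta G)\}\,dO$. For indices in distinct groups set
$$c(i_1,\dots,i_r)=\langle G_{i_1i_2}G_{i_2i_3}\cdots G_{i_ri_1}\rangle,\qquad c(i)=\langle G_{ii}\rangle.$$
By permutation invariance, $c(i)$ depends only on the group of $i$. Write $c(i)=g(\lambda_i)$.

Let $r\ge2$, $u=i_1$ and $v=i_r$. Replace $O$ by $O\exp\{t(e_ue_v^\top-e_ve_u^\top)\}$ and differentiate at $t=0$. The derivative of $\operatorname{tr}(\Lambda_\theta G)$ is $2(\lambda_v-\lambda_u)G_{uv}$. The derivative of the open product $G_{ui_2}\cdots G_{i_{r-1}v}$ is
$$G_{ui_2}\cdots G_{i_{r-1}u}-G_{vi_2}\cdots G_{i_{r-1}v},$$
to be read as $G_{uu}-G_{vv}$ when $r=2$. Invariance of Haar measure gives
$$2(\lambda_{i_r}-\lambda_{i_1})\,c(i_1,\dots,i_r)=c(i_2,\dots,i_r)-c(i_1,\dots,i_{r-1}).$$
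This is the recursion for divided differences, so $c(i_1,\dots,i_r)=2^{1-r}g[\lambda_{i_1},\dots,\lambda_{i_r}]$.

Divided differences are symmetric. Hence all sequences that visit each of the $k$ groups once have the same value
$$c_*=2^{1-k}\sum_j\frac{g(x_j)}{\prod_{l\ne j}(x_j-x_l)}=\sum_j\frac{g(x_j)}{\mathsf T_k'(x_j)}.$$
Since $x_j'(\theta)=1/\mathsf T_k'(x_j)$, we obtain $\partial_\theta\log Z_\theta=(d/k)c_*$.

Let $\varepsilon_1,\dots,\varepsilon_k$ be independent random signs, and let $\mathsf D$ be diagonal with entry $\varepsilon_j$ on group $j$. Expand $\varepsilon_1\cdots\varepsilon_k\operatorname{tr}\{(\mathsf DG)^k\}$ and average over the signs. Only the $k!(d/k)^k$ sequences that visit each group once survive. Therefore $k!(d/k)^k|c_*|\le d\|S\|^k$. Now use $k!\ge(k/e)^k$. ∎

We next construct the hypotheses. Until the last paragraph of this subsection assume $\rho_n\ge n^{-1/2}$. Then $m\le n^{3/(8\alpha)}$, so (2.1) holds, and
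$$K_*^2\le n^{1/2}/\ell.\tag{4.1}$$

Take $k=2\lceil\ell\rceil$, $d=k\lceil K_*/k\rceil$ and $a=c_1K_*^{-2\alpha-1}$, where $c_1$ is a small constant. Thus $K_*\le d\le2K_*$ and $a^2N=c_1^2K_*$. Fix $b\in C_c^\infty(0,1)$ with $\int b^2=1$, and put $\phi_u(t)=\sqrt{2d}\,b(2dt-u+1)$ for $u\le2d$. For a symmetric $d\times d$ matrix $M$ with $\|M\|\le1$, let
$$X=\sum_u\xi_u\phi_u,\qquad \xi\sim N\left(0,\ a\begin{pmatrix}I&M\\M&I\end{pmatrix}\right).$$

The $\phi_u$ are orthonormal and have disjoint supports. Hence the derivatives of $R$ up to order two are at most $Cad^3$. Also $\operatorname{var}X^{(j)}(t)\le Cad^{2j+1}$ for $j\le p$, and
$$\operatorname{var}\{X^{(p)}(s)-X^{(p)}(t)\}\le Cad^{2p+1}\min(1,d|s-t|)^2\le Cc_1|s-t|^{2(\alpha-p)}.$$
So the model lies in $\mathcal G$ when $c_1$ is small.

Let $\mathbb Q_\pm$ be the law of the data when $M=O\Lambda_{\pm1/2}O^\top$ and $O$ is Haar distributed. Since $k$ is even, the roots are symmetric about zero. The nonzero eigenvalues are therefore the numbers $a\{1+x_j(\pm1/2)\}$, each repeated $2d/k$ times. Call these sequences $\omega^\pm$. We have
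$$|x_j(1/2)-x_j(-1/2)|=2\sin\{(j-\tfrac12)\pi/k\}\sin\{\pi/(6k)\}.$$
Summing over $j$, and separately comparing the partial sums at the two ends of block $j=k/2$, gives
$$\|\omega^+-\omega^-\|_1\ge\frac{c\,ad}{k},\qquad \sup_r\Big|\sum_{j\le r}(\omega_j^+-\omega_j^-)\Big|\ge\frac{c\,ad}{k^2}.\tag{4.2}$$
Here $ad/k\asymp\rho_n$.

**Lemma 2.** *If $c_1$ is small enough, the total variation distance between $\mathbb Q_+$ and $\mathbb Q_-$ tends to zero.*

*Proof.* We first reduce the data. Put
$$w_{iu}=\sigma^{-2}\sum_j\phi_u^2(T_{ij}),\qquad v_{iu}=\frac{w_{iu}}{1+aw_{iu}},\qquad y_{iu}=\frac{\sigma^{-2}\sum_jY_{ij}\phi_u(T_{ij})}{\{w_{iu}(1+aw_{iu})\}^{1/2}}.$$
If $w_{iu}=0$, let $y_{iu}$ be an independent standard normal variable instead. Given the times, the vectors $y_i$ are sufficient and independent, with law $N(0,I+\Sigma_i)$, where
$$\Sigma_i=a\operatorname{diag}(v_i)^{1/2}\begin{pmatrix}0&M\\M&0\end{pmatrix}\operatorname{diag}(v_i)^{1/2}.$$
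Each $\Sigma_i$ has rank at most $\min(m,2d)$, and its spectrum is symmetric about zero.

*The design.* By the binomial Chernoff bound, with probability $1-o(1)$ all the $w_{iu}$ are at most $\bar w=C(m+d\ell^2)$. On this event $\|\Sigma_i\|\le a\bar w=o(1)$. By (2.1) and $K_*\le N^{1/7}$,
$$\sum_i\operatorname{tr}\Sigma_i^4\le n\min(m,2d)(a\bar w)^4\le C\ell^8\Big(\frac{K_*^6}{nm^3}+\frac{K_*^3}n\Big)=o(1).\tag{4.3}$$

By symmetry, the variables $(v_{iu}\wedge\bar w)(v_{i,d+l}\wedge\bar w)$, for $u,l\le d$, have a common mean $\bar v\le Cm^2$. Their second moments are at most $\mathbb Ew_{iu}^2\,\mathbb Ew_{i,d+l}^2\le Cm^2(m+d)^2$, because the supports are disjoint. Put $\Xi_{ul}=\sum_iv_{iu}v_{i,d+l}-n\bar v$. Bernstein's inequality and (4.1) show that, with probability $1-o(1)$,
$$\begin{aligned}a^2d\max_{u,l}|\Xi_{ul}|&\le\frac{CK_*^2}N\big\{m(m+d)(n\ell)^{1/2}+\bar w^2\ell\big\}\\&\le C\ell^{1/2}\Big(\frac{K_*^2}{\sqrt n}+\frac{K_*^3}{m\sqrt n}\Big)+\frac{C\ell^5}{K_*^2}=o(1).\end{aligned}\tag{4.4}$$
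From now on condition on times for which these bounds hold. All estimates are uniform in $M$.

*The likelihood.* Replace $N(0,I+\Sigma_i)$ by $N(0,(I-\Sigma_i)^{-1})$ for every $i$. The Kullback–Leibler divergence between the two product laws is at most $C\sum_i\operatorname{tr}\Sigma_i^4$. By (4.3), the change is $o(1)$ in total variation.

Let $\eta_i$ and $\eta_i'$ be the two halves of $\operatorname{diag}(v_i)^{1/2}y_i$, and put
$$S=\frac a2\sum_i(\eta_i\eta_i'^\top+\eta_i'\eta_i^\top).$$
The new law has density $\exp\{\operatorname{tr}(MS)\}\prod_i\det(I-\Sigma_i)^{1/2}$ with respect to the standard normal law. By the symmetry of the spectra, (4.3) and (4.4),
$$\frac12\sum_i\log\det(I-\Sigma_i)=-\frac14\sum_i\operatorname{tr}\Sigma_i^2+o(1)=-\frac12a^2n\bar v\operatorname{tr}M^2+o(1).$$
By Newton's identities, $\operatorname{tr}\Lambda_\theta^2$ does not depend on $\theta$, since $k\ge3$. The ratio of the two mixture densities is therefore
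$$e^{o(1)}Z_{1/2}(S)/Z_{-1/2}(S).$$
By Lemma 1 this tends to one uniformly on $\{\|S\|\le d/e^2\}$, because $d^2e^{-k}\to0$.

*The norm of $S$.* It remains to show that this event has probability $1-o(1)$ under the original laws. For a unit vector $z$,
$$|\mathbb E\,z^\top Sz|=a^2\Big|\sum_{u,l}z_uz_lM_{ul}(n\bar v+\Xi_{ul})\Big|\le Cc_1^2d+o(1).$$
Moreover, $z^\top Sz=a\sum_i(z^\top\eta_i)(z^\top\eta_i')$ is a sum of independent products of Gaussian variables. Let $s_i^2$ be the product of the two variances in the $i$th term. Then $s_i\le\bar w$ and $\sum_is_i^2\le n\bar v+\max|\Xi_{ul}|\le CN$. Bernstein's inequality for sub-exponential variables and a net give
$$\|S-\mathbb ES\|\le Ca\{(Nd)^{1/2}+\bar wd\}\le Cc_1d+o(d)$$
with probability $1-o(1)$. Here $C$ does not depend on $c_1$. Choose $c_1$ so that $\|S\|\le d/e^2$ on this event. ∎

*Proof of Theorem 3.1.* Suppose that two laws, or mixtures with fixed eigenvalue sequences, are within $1/2$ in total variation. Then under one of them, any estimator errs by at least half the distance between the two sequences with probability at least $1/4$. When $\rho_n\ge n^{-1/2}$, Lemma 2 and (4.2) thus give the terms $\rho_n$ in (a) and $\rho_n/\ell$ in (b).

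For the term $n^{-1/2}$, and for any $m$, let $X(t)\equiv\xi$ be centered normal with variance $v_0$ or $v_0(1+n^{-1/2})$, where $v_0$ is a small constant. Even if all the $\xi_i$ are revealed, the Kullback–Leibler divergence is at most $1/4$. Pinsker's inequality completes the proof. ∎

### 4.2. Proof of Theorem 3.2

Discarding readings changes $n^{-1/2}+\rho_n$ by at most a constant factor, so we assume (2.1). Note that $\rho_n=K_*^{-2\alpha}/\ell$, $J\le2K_*^{3/4}$ and $K\le2K_*\ell^{1/2}$. For a random function or operator write $\|\xi\|_{(q)}=(\mathbb E\|\xi\|^q)^{1/q}$.

Taylor expansion on each cell and Minkowski's inequality give, for $q\ge2$,
$$\|(I-P_B)X\|_{(q)}\le Cq^{1/2}B^{-\alpha}.\tag{4.5}$$
We have $\|\pi_B(t,\cdot)\|^2\le CB$. Conditional symmetrization and Khintchine's inequality in Hilbert space then give
$$\|P_B(\widehat X_i-X_i)\|_{(q)}\le Cq(B/m)^{1/2},\qquad B\le K.\tag{4.6}$$

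By (4.5), $\operatorname{tr}\{(I-P_B)R\}\le CB^{-2\alpha}$. A compression has smaller eigenvalues than the operator itself. Hence
$$\|\omega-\omega(P_BRP_B)\|_1\le CB^{-2\alpha},\qquad \omega_j\le Cj^{-2\alpha-1},\tag{4.7}$$
where the second bound follows from the first and monotonicity.

**Lemma 3.** (a) *For $B_0\le B\le K$, $n/5\le k\le n/2$ and $2\le q\le\ell^2$,*
$$\|P_B(\bar V_k-\bar R)P_B\|_{(q)}\le C\nu_B.$$

(b) $\mathbb E\|P_J(\widehat R-R_K)\|_1\le C(n^{-1/2}+\rho_n)$.

*Proof.* Since $\|V_1\|_1\le\|\bar P\zeta_1\|\,\|\bar P\zeta_1'\|$, (4.5) and (4.6) imply
$$(\mathbb E\|V_1\|_1^q)^{1/q}\le Cq^2K/m,\qquad q\ge2.\tag{4.8}$$

Let $u$ be a unit vector in the range of $\bar P$. Given $X_1$ and $X_2$, the variables $\langle\zeta_1,u\rangle$ and $\langle\zeta_1',u\rangle$ are independent. Each has mean $\langle X_1-X_2,u\rangle/\sqrt2$ and variance at most $Cm^{-1}\int(X_1^2+X_2^2+\sigma^2)u^2$. By (4.5) with $B=J$ and Jensen's inequality,
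$$\mathbb E\langle u,V_1u\rangle^2\le C(J^{-4\alpha}+m^{-2})\le Cm^{-2}.$$

Split $V_i$ according to whether $\|V_i\|_1$ exceeds $\Theta=\ell^8K/m$. By (4.8), this event has probability at most $e^{-c\ell^4}$. By Hölder's inequality, the large parts contribute at most $n^Ce^{-c\ell^2}$ to the norm in (a).

For the centered average of the bounded parts, Bernstein's inequality and a net give the bound
$$C\big[\{(B+t)/N\}^{1/2}+\Theta(B+t)/n\big]$$
with probability at least $1-2e^{-t}$. By (2.1), $\Theta B/n=o(\nu_B)$. Since $q\le B$, integration over $t$ proves (a).

For (b), use $\operatorname{rank}Q_B\le CB$ together with (4.5) and (4.6):
$$\begin{aligned}\mathbb E\|P_J(\widehat R-R_K)\|_1&\le C\sum_{B\le J}(B/n)^{1/2}\|Q_B\zeta_1\|_{(4)}\|\zeta_1\|_{(4)}\\&\le Cn^{-1/2}\{1+(K/m)^{1/2}\}\sum_{B\le J}(B^{1/2-\alpha}+Bm^{-1/2}).\end{aligned}$$
The last sum is bounded. Also $\{K/(nm)\}^{1/2}=m^{1/2}\nu_K=o(\rho_n)$ by (2.1). ∎

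For $x\in I_B$, let
$$\mathcal N^\circ(x)=\bar d-\operatorname{tr}\varphi_B\{H_x(\bar R)+2\kappa_B\}$$
be the smoothed population count.

**Lemma 4.** *The constants $c_0$ and $\epsilon$ can be chosen so that, uniformly in $x\in[y_K,x^*)$,*
$$\mathbb E|\widehat{\mathcal N}(x)-\mathcal N_{\bar R}(x)|\le|\mathcal N^\circ(x)-\mathcal N_{\bar R}(x)|+CK_*n^{-c}.$$

*Proof.* Drop the subscript $B$ from $\Gamma$, $\kappa$, $\tau$ and $\varphi$. Put
$$A=H_x(\bar R)+2\kappa,\qquad E_s=\Gamma^{-1/2}(\bar V_{n_s}-\bar R)\Gamma^{-1/2}.$$
Since $\bar R\succeq0$ and $\Gamma\succeq\nu_B$, we have $A\succeq\kappa$. Decompose $E_s$ along the eigenspaces of $\Gamma$. Lemma 3(a) gives, for $q\le\ell^2$,
$$\|E_s\|_{(q)}\le C\sum_{i,j\ge0}2^{-3(i+j)/4+\max(i,j)/2}\le C_1.\tag{4.9}$$
Here $C_1\ge1$ depends only on $\alpha$ and $L$. Set $c_0=1/(4e^4C_1)$, and choose $\epsilon$ so that $(8e^2C_1)^D\le K_*^{1/4}$.

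*Expansion.* The matrix function $F(t)=\cos(t\sqrt{A+E})$ satisfies Duhamel's equation
$$F(t)=\cos(t\sqrt A)-\int_0^tA^{-1/2}\sin\{(t-u)\sqrt A\}\,E\,F(u)\,du.$$
We have $\|A^{-1/2}\sin(t\sqrt A)\|\le\min(t,\kappa^{-1/2})$. Upon iteration, the term of order $k$ in $E$ has coefficient bound
$$\min\{t^{2k}/(2k)!,\ (t/\sqrt\kappa)^k/k!\}.$$
For $t\le\tau$, use the first bound if $\kappa\le1$ and the second if $\kappa>1$. In both cases the result is at most $e^D$ for every $k$, and at most $(ec_0)^k$ for $k>D$.

The weight in (2.2) has total mass at most $C\tau\sqrt\kappa\le\ell^C$. Therefore
$$\operatorname{tr}\varphi(A+E)=\operatorname{tr}\varphi(A)+\sum_{k\ge1}\Psi_k(E,\dots,E).$$
Here $\Psi_k$ is $k$-linear and, for each $j$,
$$|\Psi_k(E^1,\dots,E^k)|\le b_k\|E^j\|_1\prod_{i\ne j}\|E^i\|,$$
with $b_k\le\ell^Ce^D$ for all $k$ and $b_k\le\ell^C(ec_0)^k$ for $k>D$.

The $\gamma_s$ are the Lagrange weights for extrapolating from the nodes $1/n_s$ to zero. Thus
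$$\sum_s\gamma_s=1,\qquad \sum_s\gamma_sn_s^{-j}=0\quad(1\le j\le D),\qquad \sum_s|\gamma_s|\le\sum_s\frac{(2D)^D}{s!(D-s)!}\le(4e)^D.$$

*Orders above $D$.* By (4.9) and Markov's inequality, $\max_s\|E_s\|\le eC_1$ except with probability $(D+1)e^{-\ell^2}$. On this event the terms with $k>D$ contribute to (2.3) at most
$$CK\ell^C(4e\cdot e^2c_0C_1)^D=CK\ell^Ce^{-D}.$$
Off the event, the truncation of $\widehat{\mathcal N}$ bounds its error by $\bar d$.

*Orders $1\le k\le D$.* The matrix $E_s$ is an average of $n_s$ i.i.d. centered matrices. In the expansion of $\mathbb E\Psi_k(E_s,\dots,E_s)$, a term vanishes unless each index occurs at least twice. Counting the remaining terms shows that this expectation is a polynomial in $1/n_s$. It has degree less than $k$ and no constant term, and its coefficients do not depend on $s$. The weights $\gamma_s$ annihilate it.

By (4.8), resampling one $V_i$ changes $E_s$ by a matrix whose trace norm has $L^4$ norm at most $CK/(nm\nu_B)$. The Efron–Stein inequality, Hölder's inequality and (4.9) bound the standard deviation of $\Psi_k(E_s,\dots,E_s)$ by
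$$Ck\,b_k(2C_1)^k\frac{K}{n^{1/2}m\nu_B}=Ck\,b_k(2C_1)^kKB^{-1/2}.$$
Hence these orders together contribute at most $\ell^C(8e^2C_1)^DKK_*^{-1/2}\le\ell^CK_*^{3/4}$ in mean absolute value.

Finally, truncation to $[0,\bar d]$ cannot increase the distance to $\mathcal N_{\bar R}(x)$. ∎

**Lemma 5.** $\displaystyle\int_{y_K}^{x^*}|\mathcal N^\circ(x)-\mathcal N_{\bar R}(x)|\,dx\le C\rho_n$.

*Proof.* Fix $B$, drop subscripts as before, and put $y=y_B$ and $\delta=\sqrt\kappa/\tau$. Since $y/\nu_B=(K_*/B)^{2\alpha+3/2}$, we have
$$\delta\le\frac C\ell\Big(\frac{K_*}B\Big)^{\alpha+3/4},\qquad \frac{\delta\|\Gamma\|}y\le\frac C\ell\Big(\frac K{K_*}\Big)^{\alpha+3/4}\le C\ell^{-1/8}.\tag{4.10}$$
Thus $s_*=\delta\ell^{1/10}$ satisfies $s_*\|\Gamma\|\le y/2$. In particular $s_*\le\kappa$.

For $h\ge-\kappa$,
$$|\sqrt{h+2\kappa}-\sqrt{2\kappa}|\ge\min(|h|,\kappa)/(4\sqrt\kappa).$$
Put $\beta=10(4\alpha+5)$. The rapid decay of $\chi$ gives
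$$|\varphi(h+2\kappa)-1(h\le0)|\le C\{1+\min(|h|,\kappa)/\delta\}^{-\beta}.$$
Let $q_s(x)$ be the number of eigenvalues of $H_x(\bar R)$ in $(-s,s]$. It follows that
$$|\mathcal N^\circ(x)-\mathcal N_{\bar R}(x)|\le C\sum_{i\ge0:\,2^i\delta\le s_*}2^{-i\beta}q_{2^i\delta}(x)+CK\ell^{-\beta/10}.\tag{4.11}$$

Fix $s\le s_*$, and let $\Pi$ be the spectral projection of $A_s=\bar R+s\Gamma$ onto $(y,\infty)$. By the law of inertia, $q_s=\mathcal N_{\bar R+s\Gamma}-\mathcal N_{\bar R-s\Gamma}$. Since $\operatorname{tr}A_+\ge\operatorname{tr}(\Pi A)$ for every symmetric $A$,
$$\int_y^\infty q_s(x)\,dx=\operatorname{tr}(\bar R+s\Gamma-y)_+-\operatorname{tr}(\bar R-s\Gamma-y)_+\le2s\operatorname{tr}(\Pi\Gamma).\tag{4.12}$$

Let $Q=Q_{B'}$ with $B<B'\le K$, and write $\Gamma Q=gQ$. Then $Q\bar R=Q(A_s-sg)$. Hence
$$Q\Pi=Q\bar R(A_s-sg)^{-1}\Pi,$$
with the inverse taken on the range of $\Pi$. Using $\bar R\preceq A_s$ and $sg\le y/2$, we find
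$$\operatorname{tr}(Q\Pi)=\|Q\Pi\|_{\rm HS}^2\le\operatorname{tr}(Q\bar R)\sup_{\lambda>y}\frac\lambda{(\lambda-sg)^2}\le\frac{C(B')^{-2\alpha}}y.$$
Consequently,
$$\operatorname{tr}(\Pi\Gamma)\le CB\nu_B\Big\{1+\sum_{B'>B}(B'/B)^{3/2-2\alpha}\Big\}\le CB\nu_B.$$

By (4.10) and (4.12), the sum in (4.11) has integral over $I_B$ at most
$$C\delta B\nu_B\le C\rho_n(K_*/B)^{\alpha-3/4}.$$
This is summable over the powers of two $B\ge B_0$. The last term of (4.11) contributes at most $CKx^*\ell^{-4\alpha-5}=o(\rho_n)$ in total. ∎

*Proof of Theorem 3.2.* Rounding to the nearest integer at most doubles the distance to an integer. The definition of $\widehat\omega$ and (4.7) therefore give
$$\|\widehat\omega-\omega\|_1\le CK^{-2\alpha}+2\int_0^\infty|\widehat{\mathcal N}(x)-\mathcal N_{R_K}(x)|\,dx,$$
and $K^{-2\alpha}\le\rho_n$. We split the integral into three ranges.

On $(0,y_K)$, the integral is at most $CKy_K\le C\rho_n$.

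On $[y_K,x^*)$, interlacing gives $|\mathcal N_{R_K}-\mathcal N_{\bar R}|\le CJ$. By Lemmas 4 and 5, the expected integral is at most
$$C\rho_n+Cx^*(J+K_*n^{-c})\le C\rho_n.$$

On $[x^*,\infty)$, write $\Delta=\widehat R-R_K$ and $\bar\Delta=\bar P\Delta\bar P$. Then $\|\Delta-\bar\Delta\|_1\le2\|P_J\Delta\|_1$. By Lidskii's inequality, the integral is at most
$$2\|P_J\Delta\|_1+\sum_j\big|\lambda_j(R_K+\bar\Delta)\vee x^*-\lambda_j(R_K)\vee x^*\big|,$$
where $\lambda_j$ denotes the $j$th largest eigenvalue. Lemma 3(b) bounds the mean of the first term by $C(n^{-1/2}+\rho_n)$.

By Lemma 3(a), $\|\bar\Delta\|\le C\nu_K\le x^*/2$ except with probability $e^{-\ell^2}$. On that event, Weyl's inequality and (4.7) bound the sum by
$$C\nu_K\,\#\{j:\omega_j>x^*/2\}\le C\nu_KK_*\ell^{-2}=o(\rho_n).$$
On the exceptional event the sum is at most $CK\|\bar\Delta\|$. Its contribution to the mean is $o(\rho_n)$ by the Cauchy–Schwarz inequality. Adding the three ranges proves the theorem. ∎
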